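# Blind Identification of Long, Sign-Changing Filters on Spectrally Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a graph filter with $L$ coefficients, and of its input with about $s$ non-zero entries, from one output on $N$ nodes. The guarantee available for matrix lifting needs $sL\le N$ and a randomly resampled graph Fourier matrix. We work instead on a fixed undirected graph whose eigenvalues fill an interval, whose eigenvectors are delocalized, and whose trace-zero filters are not nearly diagonal. Cycles, random regular graphs and Erdős–Rényi graphs of polynomial degree are examples. For a Bernoulli–Gaussian input and a noiseless output, we recover both unknowns up to scale, to any precision and in polynomial time, whenever $N^{\varepsilon}\le s\le(1-\varepsilon)N$ and $L\le N^{1-\varepsilon}$. The frequency response may vanish and change sign, provided that its dynamic range is at most $\exp(c\log^3N)$. We also prove a converse in the low-degree model, on a family of weighted graphs meeting the same assumptions. If dynamic range $\exp(C_0\log^3N)$ is allowed and $sL\ge N^{3/2+\varepsilon}$, then any stable recovery algorithm solves a testing problem on which all low-degree polynomials fail.

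## I. Introduction

A linear diffusion on a network can be described by a graph filter, that is, by a polynomial $h(\mathbf S)$ in a matrix $\mathbf S$ that encodes the graph. Often neither the sources $x$ nor the polynomial is known, and only one snapshot $y=h(\mathbf S)x$ is available. Segarra, Mateos, Marques and Ribeiro [1] posed the problem of recovering both, and proposed convex programs for the lifted matrix $xh^T$.

Their analysis leaves two questions open. The first is whether recovery can be guaranteed on an actual graph, since their theorem replaces the graph Fourier matrix by a random resampling of its rows. The second is whether an efficient method can approach the limit $s+L\le N+1$ given by counting unknowns. Their $\ell_1$ program cannot. A unique $\ell_1$ minimizer under $N$ real linear constraints has at most $N$ non-zero entries, whereas $xh^T$ typically has $sL$.

**Contributions.** We answer both questions for Bernoulli–Gaussian inputs on undirected graphs that satisfy three spectral assumptions. Theorem 1 allows $N^\varepsilon\le s\le(1-\varepsilon)N$ and $L\le N^{1-\varepsilon}$ at the same time, so that $sL$ can be nearly $N^2$. It covers any fixed filter of dynamic range at most $\exp(c\log^3N)$, including singular filters, and needs no initial guess.

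The method uses the fact that an undirected graph has real frequencies. Local averages of the output energy reveal $|h|$, and a real polynomial is determined up to sign by its modulus. The difficulty is to find the sign changes from noisy moduli. We do this by counting, modulo four, the complex zeros of a fitted power spectrum.

Theorem 2 explains the scale $\log^3N$. On a family of weighted graphs, filters of dynamic range $\exp(C_0\log^3N)$ can hide arbitrary sign patterns, and a low-degree lower bound then applies for $sL\ge N^{3/2+\varepsilon}$. Like other low-degree bounds, it is evidence of hardness and does not rule out every polynomial-time algorithm.

**Relation to prior work.** Lifting goes back to [2], [3]. Nearly additive sample complexity is known for random dictionaries under additional conditions on the signals [4]. On fixed graphs, Ye and Mateos [5] analyze a linear program for the inverse filter. They use multiple outputs and an invertible filter that is close to a prior guess. In the time domain, Sun and Donoho [6] show that such a program turns a good initial estimate into an accurate one, even for dense inputs. Our second stage builds on these two works. Kuo et al. [7] need no initial estimate, but require a shift-incoherent kernel, density at most of order $L^{-1/2}$, and $N\ge\mathrm{poly}(L)$. Both [6] and [7] allow non-symmetric kernels, which we do not.

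Recovering the sign of a real analytic function along a line in the complex plane is an idea of Thakur [8], and contour methods for noisy phase retrieval appear in [9]. We choose the contour by means of an integral used by Newman [10], whose rational approximants also supply our hard filters. The proofs use the golfing scheme [11] and chaining based on Maurey's method [12]. The threshold $N^{3/2}$ parallels that of Mao and Wein for a planted sparse vector [13].

**Paper outline and notation.** Section II gives the model, Section III the algorithm, Section IV the recovery guarantee, and Section V the converse. Section VI concludes, and the longer proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\circ$ is the entrywise product, and $z_Z$ is $z$ with its entries outside $Z$ set to zero. Throughout, $N$ is sufficiently large. An event holds with *overwhelming probability* if it fails with probability $N^{-\omega(1)}$. We write $A\prec B$ if, for each fixed $a>0$, $A\le N^aB$ with overwhelming probability.

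## II. Graph Signals and Graph Filters

**Graph-shift operator.** The shift $\mathbf S=V\Lambda V^T$ is real and symmetric, with orthonormal eigenvectors $v_i$ and ordered eigenvalues $\lambda_i$. It is scaled so that the bulk of its spectrum is $[-1,1]$. Eigenvalues in this interval are called *bulk eigenvalues*. The frequency representation of a signal is $\hat x=V^Tx$. A *frequency response* is a vector whose $i$-th entry depends only on $\lambda_i$.

**Graph filters.** A filter is a real polynomial $h$ of degree less than $L$, and we write $h_i=h(\lambda_i)$. Its *dynamic range* is
$$\kappa(h)=\frac{\max_{\lambda_i\in[-1,1]}|h_i|}{\min_{\mathcal R}\max_{i\in\mathcal R}|h_i|},$$
where $\mathcal R$ ranges over runs of $\lceil\log N\rceil$ consecutive bulk eigenvalues. It is at most the condition number of $h(\mathbf S)$, and it remains finite when $h$ annihilates isolated frequencies.

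**Input and output.** The input is $x_j=b_j\xi_j/\sqrt\theta$, where all $b_j\sim\mathrm{Bernoulli}(\theta)$ and $\xi_j\sim\mathcal N(0,1)$ are independent. Its expected sparsity is $s=\theta N$. We observe
$$y=h(\mathbf S)(x+n),\qquad\text{that is,}\qquad \hat y_i=h_i(\hat x_i+\hat n_i).\tag{1}$$
The perturbation $n$ may depend on $x$. The noiseless case is $n=0$.

## III. Blind Identification from One Output

For a small constant $\tau>0$, set
$$K=\lceil N^\tau\rceil,\qquad k=\lfloor(\log K)^2/60\rfloor,\qquad \eta=K^8/N,\qquad \Delta=K^7\eta,$$
and let $I=[-1+1/K,\,1-1/K]$. *Cells* are the intervals $[j\eta,(j+1)\eta)$, $j\in\mathbb Z$, contained in $I$. *Segments* are the intervals $[j\Delta,(j+1)\Delta)$ contained in $[-1+3/K,\,1-3/K]$.

### A. Reading Signs from the Power Spectrum

For each cell $C$, let $e_C$ be the average of $\hat y_i^2$ over $\lambda_i\in C$. Let $e_C^*$ be the largest such energy within $K^3$ cells of $C$. In each segment $J$, let $e_J$ be the largest cell energy, and let $a_J$ be the midpoint of a cell attaining it.

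Take adjacent segments $J<J'$ with common endpoint $t_0$. By linear programming, find a real polynomial $F$ of degree at most $2k$ such that
$$|F(t)-e_C|\le 2K^{-2}e_C^*\tag{2}$$
at the $2k+1$ Chebyshev nodes of each cell $C\subset[t_0-2\Delta,t_0+2\Delta]$. For each
$$Y\in\mathcal Y=\{K^{-1-j/K}:1\le j\le K\},$$
count the complex zeros of $F$ in the rectangle $(a_J,a_{J'})\times(-Y\Delta,Y\Delta)$. Sturm sequences do this in polynomial time [19].

Give $J$ and $J'$ the same sign if most of these counts are divisible by four, and opposite signs otherwise. Starting with a plus sign on the first segment, this defines $\tilde h_J=\pm\sqrt{e_J}$ on all segments. Put $\tilde h_i=\tilde h_J$ for $\lambda_i\in J$.

The next lemma justifies the rule. It is stated in coordinates where $t_0=0$ and $\Delta=1$.

**Lemma 1.** *Let $p$ and $F$ be real polynomials of degrees at most $k$ and $2k$, with*
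$$|F(t)-p(t)^2|\le K^{-1}\max_{|t'-t|\le K^{-3}}p(t')^2,\qquad t\in[-2,2].\tag{3}$$
*Let $-1\le a<b\le1$, and suppose that $p$ has no complex zero within $K^{-1/2}$ of $a$ or $b$. Then, for more than half of the $Y\in\mathcal Y$, the number of zeros of $F$ in $(a,b)\times(-Y,Y)$ is $2m$ with $(-1)^m=\operatorname{sgn}(p(a)p(b))$.*

*Proof.* Form a polynomial $O$ from $p$ by keeping the leading coefficient and moving each zero $\zeta_j=\alpha_j+i\beta_j$ to
$$\zeta_j'=\alpha_j-i(|\beta_j|+K^{-5/2}).$$
For real $t,t'$ with $|t'-t|\le K^{-3}$, we have $|t'-\zeta_j|\le(1+K^{-1/2})|t-\zeta_j'|$. Hence $R=(F-p^2)/O^2$, which is analytic on the closed upper half-plane, satisfies $|R|\le2/K$ on $[-2,2]$.

Let $z$ lie on the upper semicircle $|z|=2$. The Bernstein–Walsh inequality gives $|(F-p^2)(z)|\le3^{2k}\max_{[-2,2]}|F-p^2|$. Also $|O(t)|\le(5K^{5/2})^k|O(z)|$ for $t\in[-2,2]$. Thus $|R(z)|\le(2/K)(15K^{5/2})^{2k}$. Seen from a point of $[-1,1]\times[0,1/K]$, the semicircle has harmonic measure $O(1/K)$ in the half-disk. By the two-constants theorem,
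$$|F-p^2|\le4K^{-1}|O|^2\qquad\text{on }[-1,1]\times[0,1/K].\tag{4}$$

We compare $O$ with $p$ on the upper half of the rectangle's boundary. On the vertical sides, $|z-\zeta_j'|\le(1+4K^{-1/2})|z-\zeta_j|$, so $|O|^2\le2|p|^2$. On the top side, since $Y\ge K^{-2}$,
$$|O|^2\le2e^{2\Phi(Y)}|p|^2,\qquad \Phi(Y)=\sum_j\log\frac{Y+|\beta_j|}{\big|Y-|\beta_j|\big|}.$$
For every $\beta>0$,
$$\int_0^\infty\log\frac{Y+\beta}{|Y-\beta|}\,\frac{dY}{Y}=\frac{\pi^2}{2}.$$
Therefore $\Phi>\frac14\log K$ on at most a fraction $2\pi^2k/(\log K)^2<1/3$ of $[K^{-2},K^{-1}]$, in logarithmic measure. This exceptional set is defined by a polynomial inequality of degree at most $2k$, so it consists of $O(k)$ intervals. It thus contains fewer than half of the points of $\mathcal Y$.

For any other $Y\in\mathcal Y$, (4) and conjugate symmetry give $|F-p^2|\le8K^{-1/2}|p|^2<|p|^2$ on the whole boundary. By Rouché's theorem, $F$ has twice as many zeros inside as $p$. The non-real zeros of $p$ come in pairs, and the parity of the real ones determines the sign of $p(a)p(b)$. ∎

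### B. Refinement via Linear Programming

For a segment $J$, put $\tilde\omega_J=1-\min_{C\subset J}e_C/e_J$. Let $\mathcal A$ index the eigenvalues in segments with $\tilde\omega_J\le1/4$, and let $\mathcal A_0$ index those in segments with $\tilde\omega_J\le1/K$. Let $\mathcal U\subset\mathbb R^{\mathcal A}$ consist of the vectors that agree, on each segment, with a polynomial in $\lambda_i$ of degree less than $K$. Define
$$\ell(u)=|\mathcal A_0|^{-1}\sum_{i\in\mathcal A_0}\tilde h_iu_i .$$

Start from $f=0\in\mathbb R^{\mathcal A}$. In round $r=1,2,\dots$, let $x^{(r)}$ be an optimal $z$ in
$$\min_{z,\;u\in\mathcal U}\|z\|_1\quad\text{s. to}\quad \hat z_i=(f_i+u_i)\hat y_i\ \ (i\in\mathcal A),\qquad \ell(f+u)=1.\tag{5}$$
Then compute
$$h^{(r)}\in\arg\min_{\deg g<L}\sum_{\lambda_i\in I}\big(\hat y_i-g(\lambda_i)\hat x_i^{(r)}\big)^2,\tag{6}$$
and set $f_i=1/h^{(r)}(\lambda_i)$ for the next round. Frequencies outside $\mathcal A$ are left free in (5), which is how zeros of $h$ are handled.

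Each step is a linear program, a least-squares problem or a zero count of polynomial size. As usual, we regard these and the eigendecomposition as polynomial-time operations.

## IV. Exact Recovery

### A. Assumptions and Scope of the Analysis

We call a sequence of shifts *spectrally regular* if the following conditions hold.

**(as1)** There is $\tau_0>0$ such that, for each fixed $\tau\in(0,\tau_0]$ and all large $N$, every interval $J\subset I$ of length $|J|\ge K^2/N$ contains between $N|J|/K$ and $KN|J|$ eigenvalues. Moreover, at most $NK^{-1/3}$ eigenvalues lie outside $[-1+4/K,\,1-4/K]$.

**(as2)** $\max_{j,i}|V_{ji}|\le N^{-1/2+o(1)}$.

**(as3)** With $W=V\circ V$, there is a constant $\gamma>0$ such that $\|Wg\|\le(1-\gamma)\|g\|$ for every frequency response $g$ with $\mathbf 1^Tg=0$.

Assumption (as1) permits outliers, such as a Perron eigenvalue, but excludes spectra made of separated bands. Assumption (as2) bounds the coherence $\rho_{\mathbf U}(1)$ of [1]. Since $Wg$ is the diagonal of the filter with response $g$, (as3) says that a trace-zero filter is not nearly diagonal. The matrix $W$ plays a similar role in [5].

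### B. Main Result

**Theorem 1.** *Assume (as1)–(as3), fix $\varepsilon\in(0,1/2)$, and put $\tau=\min(\tau_0,\varepsilon/21)$ and $c=\tau^3/100$. Let $h$ be any fixed filter, and suppose that*
$$N^\varepsilon\le s\le(1-\varepsilon)N,\qquad L\le N^{1-\varepsilon},\qquad \kappa(h)\le\exp(c\log^3N).$$
*With overwhelming probability over $x$, the algorithm of Section III has the following properties. In each of them, $\alpha$ is a scalar with $|\alpha|=1+o(1)$.*

*(a) If $n=0$, then for all $r\ge1$,*
$$\|x^{(r)}-\alpha x\|\le e^{-rN^c},\qquad \sup_{[-1/2,1/2]}|\alpha h^{(r)}-h|\le8e^{-rN^c}\max_{\lambda_i\in[-1,1]}|h_i|.$$

*(b) For every $n$ with $\|n\|\le N^{-2}$, the first round gives $\|x^{(1)}-\alpha x\|\le N^2\|n\|+e^{-N^c}$.*

*Proof.* See Appendix A. ∎

The coefficient norm of a polynomial of degree less than $L$ is comparable, within a factor $e^{O(L)}$, to its supremum on $[-1/2,1/2]$ or on $[-1,1]$. Hence $O(L+\log(1/\zeta))$ rounds recover the input and all filter coefficients to relative accuracy $\zeta$, up to the unavoidable scale. Neither $\theta$ nor $\kappa(h)$ has to be known.

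The assumptions hold for standard graph models.

**Proposition 1.** *The following shifts are spectrally regular, with probability $1-o(1)$ in the random cases. Here $A$ is the adjacency matrix.*

1. *$A/2$ for the undirected cycle.*
2. *$A/(2\sqrt{d-1})$ for a random $d$-regular graph with fixed $d\ge3$.*
3. *$A/(2\sqrt{Np(1-p)})$ for an Erdős–Rényi graph with $N^{\beta-1}\le p\le1/2$ and fixed $\beta>0$.*
4. *$V\Lambda V^T$, with $V$ Haar orthogonal and $\lambda_i=\cos((i-\frac12)\pi/N)$.*

*Proof.* In cases 1 and 4, interval counts follow the arcsine law up to an error $O(1)$, which gives (as1). For the cycle, the real Fourier basis gives (as2), and every filter has constant diagonal, which gives (as3). For Haar $V$, (as2) is standard. Representing two rows by orthonormalized Gaussian vectors shows that every entry of $WW^T$ is at least $1/(2N)$ with overwhelming probability. The symmetric stochastic matrix $WW^T$ then has norm at most $1/2$ on $\mathbf 1^\perp$, which gives (as3).

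In case 2, rigidity [16] shows that interval counts follow the Kesten–McKay law up to an error $N^{o(1)}$. The density on $I$ is bounded and is at least of order $K^{-1/2}$, so (as1) follows. Assumption (as2) is the delocalization theorem of [17].

In case 3 we use [15, Theorems 2.9, 2.12, 2.13, 2.16 and Remark 2.4], with $\tau_0=\beta/4$. These results give (as2) and the last condition in (as1). They also show that, at height $K/N$, the empirical Stieltjes transform is within $N^{o(1)}/K$ of the semicircular one. Thus intervals of length $K/N$ contain $O(K)$ eigenvalues, which gives the upper count. Integrating $N$ times the imaginary part over the middle half of $J$ gives at least a constant times $N|J|K^{-1/2}$. Each eigenvalue in $J$ contributes at most $\pi$, and all the others together contribute $O(K)$. This gives the lower count.

It remains to check (as3) in cases 2 and 3. Let $\tilde A$ be $A$ with its Perron component removed, and let $\mu$ be the second smallest Laplacian eigenvalue. By the cited results, the Perron vector has entries $(1+o(1))/\sqrt N$, so $\tilde A_{jl}\ge1/3$ on edges. Also $\mu\ge d_{\min}-\|\tilde A\|$, so $\|\tilde A\|^2=O(\mu)$ in both cases.

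Write a trace-zero filter as $D+E$, where $D$ is its diagonal. The filter commutes with $\tilde A$, and hence
$$\tfrac29\mu\|D\|_F^2\le\sum_{j,l}\tilde A_{jl}^2(D_{jj}-D_{ll})^2=\|\tilde AE-E\tilde A\|_F^2\le4\|\tilde A\|^2\|E\|_F^2.$$
So $E$ carries a constant fraction of the Frobenius norm, which is (as3). ∎

## V. A Barrier at Larger Dynamic Range

Call an algorithm *stable* on a class of filters if, for each filter in the class, it returns a unit vector within $o(1)$ of $\pm x/\|x\|$ for all $\|n\|\le N^{-2}$, with probability $1-o(1)$ uniformly over the class. Theorem 1(b) provides a stable polynomial-time algorithm when $\kappa(h)\le\exp(c\log^3N)$.

Consider case 4 of Proposition 1, with $N$ a power of two. Split the spectrum into $Q$ consecutive bands of equal size, with spectral projectors $P_1,\dots,P_Q$. For $\sigma\in\{\pm1\}^Q$, put $R_\sigma=\sum_l\sigma_lP_l$. Given $V$, we compare two laws for a unit vector $y_0$:

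- Under $\mathbb P$, $y_0=R_\sigma x/\|x\|$, where $\sigma$ is uniform and $x$ is conditioned on the overwhelmingly likely event $\|x\|_0\ge s/2$.
- Under $\mathbb Q$, $y_0$ is uniform on the sphere.

Following the low-degree method [14], define
$$\mathrm{Adv}_D(V)=\sup\{\mathbb E_{\mathbb P}f:\ \deg f\le D,\ \mathbb E_{\mathbb Q}f=0,\ \mathbb E_{\mathbb Q}f^2\le1\}.$$
The coefficients of the polynomial $f(y_0)$ may depend arbitrarily on $V$.

**Theorem 2.** *There is an absolute constant $C_0$ for which the following holds on this ensemble. Fix $\varepsilon>0$, and suppose that $s\le(1-\varepsilon)N$, $L\le N^{1-\varepsilon}$ and $sL\ge N^{3/2+\varepsilon}$. Then some $Q\ge L/(C_0\log^2N)$ has these properties.*

*(a) There are filters $\bar h$ and $h_\sigma$, $\sigma\in\{\pm1\}^Q$, of degree less than $L$ and condition number at most $\exp(C_0\log^3N)$, such that $|h_\sigma/\bar h-\sigma_l|\le N^{-4}$ at every eigenvalue of band $l$.*

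*(b) Any algorithm that is stable on the filters of degree less than $L$ and condition number at most $\exp(C_0\log^3N)$ yields, with polynomial overhead, a test between $\mathbb P$ and $\mathbb Q$ with error probability $o(1)$.*

*(c) $\mathbb E_V\,\mathrm{Adv}_D(V)^2\to0$ for $D\le N^{\varepsilon/4}$.*

*Proof.* See Appendix C. ∎

If the low-degree prediction is correct for this testing problem, then in this regime efficient stable recovery ends at $\log\kappa\asymp\log^3N$.

## VI. Conclusions

On a spectrally regular undirected graph, one noiseless output efficiently determines a filter with $L\le N^{1-\varepsilon}$ and a Bernoulli–Gaussian input with $N^\varepsilon\le s\le(1-\varepsilon)N$, provided that the dynamic range is at most $\exp(c\log^3N)$. The low-degree bound indicates that the exponent three cannot be raised in general. The results are asymptotic, and the powers of $K$ were chosen for ease of proof rather than for practical use. Constant noise levels, deterministic inputs, separated spectral bands and directed graphs are not covered.

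## Appendix A: Proof of Theorem 1

The choice of $\tau$ gives $s\ge K^{20}$ and $L\le N/K^{20}$. By (as1), a cell contains at least $K^7$ eigenvalues and a segment contains at most $K^{16}$. Put $\delta=K^{-1/6}$ and $\kappa=\kappa(h)$.

We use the scalar and matrix Bernstein inequalities [18] in the following form. If the $Z_j$ are independent centered matrices of polynomial size with $\|Z_j\|\le\varrho$, then
$$\Big\|\sum Z_j\Big\|\prec\varrho+\Big\|\sum\mathbb EZ_jZ_j^T\Big\|^{1/2}+\Big\|\sum\mathbb EZ_j^TZ_j\Big\|^{1/2}.$$
Gaussian variables are truncated at $\log N$ when boundedness is needed.

**Preliminary lemmas.**

**Lemma 2.** *Let $x'$ be $x$ or $\operatorname{sgn}(x)/\sqrt\theta$. For every fixed $f\in\mathbb R^N$,*
$$\big|f^T(\hat x\circ\hat x')-\mathbb E[x_1x_1']\,\mathbf 1^Tf\big|\prec\|f\|+\|f\|_1/\sqrt s.$$

*Proof.* The form equals $x^TRx'$ with $R=V\operatorname{diag}(f)V^T$. Here $\|R\|_F=\|f\|$ and $\varrho=\max|R_{jl}|\prec\|f\|_1/N$. By Bernstein's inequality, the centered diagonal part is $\prec\varrho\sqrt s/\theta$. Given $b$, decoupling and Khintchine's inequality show that the off-diagonal part is $\prec\theta^{-1}(\sum_{j\ne l}b_jb_lR_{jl}^2)^{1/2}$. Applying Bernstein's inequality first in $l$ and then in $j$, the double sum is $\prec\theta^2\|R\|_F^2+s\varrho^2$. ∎

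**Lemma 3.** *Let $\mathcal T\subset I$ meet every cell, let $\deg g<L$, and put $M=\max_{\mathcal T}|g|$. Then $|g|\le2M$ on $[-1+2/K,\,1-2/K]$. For $|t_0|\le1-3/K$, the degree-$d$ Taylor polynomial of $g$ at $t_0$ has error at most $K^{-d}M$ on $[t_0-3\Delta,t_0+3\Delta]$.*

*Proof.* Fix $|t|\le1-2/K$ and rescale $[t-1/K,t+1/K]$ to $[-1,1]$. The gaps of $\mathcal T$ become $O(K\eta)=o(1/L)$. Let $f(u)=g(u)(1-u^2)^L$ and $M'=\max_{[-1,1]}|f|$.

On $[-1/2,1/2]$ we have $|g|\le(4/3)^LM'$. Chebyshev's growth inequality then gives $|g|\le(16/3)^LM'$ on $[-1,1]$. So $|f|$ attains its maximum where $1-u^2\ge3/16$. Near that point, Bernstein's polynomial inequality gives $|f'|=O(LM')$, and hence $|f|\ge M'/2$ at some point of $\mathcal T$. Therefore $|g(0)|\le M'\le2M$.

In the original coordinates, the Bernstein–Walsh inequality now gives $|g|\le2e^2M$ on the disk $|z-t_0|\le1/(KL)$. Since $3\Delta KL\le K^{-2}$, Cauchy's estimates finish the proof. ∎

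**Correctness of the signs.** By Lemma 2, with overwhelming probability the average of $(\hat x_i+\hat n_i)^2$ over each cell is within $K^{-3}$ of one, for all $\|n\|\le N^{-2}$. Also $\|x\|\le2\sqrt N$. We work on this event, on which
$$(1-K^{-3})\inf_Ch^2\le e_C\le(1+K^{-3})\sup_Ch^2.$$

Let $t_0$ be the common endpoint of two segments, and let $p$ be the degree-$k$ Taylor polynomial of $h$ at $t_0$. Since $\kappa K^{-k}\le K^{-4}$, Lemma 3 gives $|h-p|\le K^{-4}\sup_C|h|$ on every cell $C$ of the window $[t_0-3\Delta,t_0+3\Delta]$.

Let $U$ be a union of at least $K^3$ consecutive cells in this window. By Markov's polynomial inequality, $p^2$ oscillates by at most $8k^2K^{-3}\sup_Up^2$ on a cell of $U$. Consequently,
$$|e_C-p(t)^2|\le K^{-2}\sup_Up^2,\qquad t\in C\subset U.\tag{7}$$

First take $U$ to be the union of the cells that define $e_C^*$. Then (7) shows that $p^2$ satisfies (2). It also shows that any solution $F$ has $|F-p^2|\le4K^{-2}\sup_Up^2$ at the nodes in $C$. The Lebesgue constant of the nodes is $O(\log k)$, so (3) holds.

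Next take $U=J$, one of the two segments. Then $p(a_J)^2\ge(1-2K^{-2})\sup_Jp^2$, so $h(a_J)$ and $p(a_J)$ have the same sign. Iterating Markov's inequality gives
$$|p(z)-p(a_J)|\le\big(e^{2k^2|z-a_J|/\Delta}-1\big)\sup_J|p|,$$
so $p$ has no zero within $K^{-1/2}\Delta$ of $a_J$.

Lemma 1 now shows that every relative sign is correct. Replacing $(h,x,n)$ by its negative if necessary, we may assume that
$$\operatorname{sgn}\tilde h_J=\operatorname{sgn}h(a_J),\qquad |\tilde h_J|=(1+O(K^{-2}))\sup_J|h|.$$

**Most segments are flat.** Put $\omega_J=1-\inf_Jh^2/\sup_Jh^2$. By (7), $|\omega_J-\tilde\omega_J|=O(K^{-2})$. Let $G$ index the eigenvalues in segments with $\omega_J\le1/5$. This set is deterministic, and $\mathcal A_0\subset G\subset\mathcal A$. Furthermore,
$$h/\tilde h\in[0.86,1.01]\ \text{ on the segments of }\mathcal A,\qquad h/\tilde h=1+O(1/K)\ \text{ on }\mathcal A_0.\tag{8}$$

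Discard the $O(L)$ segments within $\Delta$ of the real part of a zero of $h$. On the others, integrating $|h'/h|\le\sum_j|t-\zeta_j|^{-1}$ shows that $\log|h|$ has total variation $O(L\log N)$. Thus all but $O(KL\log N)$ segments have $\omega_J\le1/(2K)$. Together with (as1), this gives
$$|G^c|\le|\mathcal A_0^c|\le2\delta^2N.\tag{9}$$

**Optimality conditions.** Let $\mathcal G$ be the space of vectors that vanish outside $G$ and equal $h$ times a polynomial of degree less than $K$ on each segment of $G$. It is deterministic. It is a direct sum of blocks, each of dimension at most $K$ and supported on at most $K^{16}$ indices.

By Markov's inequality, a polynomial of degree less than $K$ keeps half of its maximum modulus on a subinterval of length $\Delta/(4K^2)$. That subinterval contains at least $K^{12}/4$ eigenvalues. Hence
$$\|g\|_\infty\le K^{-5}\|g\|,\qquad g\in\mathcal G.\tag{10}$$

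Let $\Pi$ be the orthogonal projector onto $\mathcal G$, and define
$$X=V\operatorname{diag}(\hat x)\Pi,\qquad P=\sum_{i\notin G}v_iv_i^T.$$
Call $g\in\mathcal G$ *balanced* if $|\mathbf 1^Tg|\le2\delta\sqrt N\|g\|$. The next statement is proved in Appendix B.

**Proposition 2.** *With overwhelming probability, $\|X\|\le2$, and all balanced $g$ and all $w\in\operatorname{range}(P)$ satisfy*
$$\|x+Xg+w\|_1\ge\|x\|_1+N^{-1/2}(\|g\|+\|w\|).$$

Put $\alpha=1/\ell(1/h)$, which is $1+O(1/K)$ by (8). Suppose that, in some round, there is $u\in\mathcal U$ with
$$|h_i(f_i+u_i)-\alpha|\le\epsilon_0\le1\qquad(i\in\mathcal A).$$
We claim that every solution of (5) then satisfies
$$\|z-\alpha x\|\le N^2(\epsilon_0+\|n\|).\tag{11}$$

Adding an $O(\epsilon_0)$ multiple of $1/\tilde h\in\mathcal U$ to $u$ gives $u^*$ with $\ell(f+u^*)=1$. Complete it to a feasible point $z^*$ by setting $\hat z^*=\alpha\hat x$ outside $\mathcal A$. Then
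$$\beta_0:=\|z^*-\alpha x\|=O(\sqrt N\epsilon_0+\|n\|).$$

Let $(z,u')$ be optimal, and let $g$ be the restriction of $h\circ(u'-u^*)$ to $G$. We have $\sum_{i\in\mathcal A_0}(\tilde h_i/h_i)g_i=0$. By (8), (9) and the Cauchy–Schwarz inequality, $g$ is balanced. Also
$$z-z^*=Xg+V(g\circ\hat n)+w$$
for some $w\in\operatorname{range}(P)$. Optimality and Proposition 2, rescaled by $\alpha$, give
$$N^{-1/2}(\|g\|+\|w\|)\le2\sqrt N\beta_0+\sqrt N\|n\|\|g\|.$$
Hence $\|g\|+\|w\|\le4N\beta_0$, which proves (11).

**Convergence.** Put $d=\lfloor\sqrt K/3\rfloor$. On a segment $J$ of $\mathcal A$, let $p$ be the degree-$d$ Taylor polynomial of $h$ at an endpoint. By Lemma 3 and (8), the polynomial
$$\varphi=\tilde h_J^{-1}\sum_{j=0}^{d}(1-p/\tilde h_J)^j$$
has degree at most $d^2$ and satisfies $|h\varphi-1|\le2^{-d}$ on $J$. In the first round, take $u=\alpha\varphi$ in (11). This gives $\|x^{(1)}-\alpha x\|\le N^2(2^{1-d}+\|n\|)$, and proves (b).

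Now let $n=0$. Write $\varrho_r=\|x^{(r)}-\alpha x\|$, and assume inductively that $\varrho_r\le N^22^{1-d}$. Put $h_*=h/\alpha$, let $H$ be its maximum modulus over the bulk eigenvalues, and let $g=h^{(r)}-h_*$.

Comparison with $h_*$ in (6) gives $|g(\lambda_i)\hat x_i^{(r)}|\le2H\varrho_r$ for $\lambda_i\in I$. Every cell contains an eigenvalue with $|\hat x_i^{(r)}|\ge1/2$. So Lemma 3 applies to $g$ with $M\le4H\varrho_r$, and
$$|g|\le8H\varrho_r\qquad\text{on }[-1+2/K,\,1-2/K].\tag{12}$$

On the segments of $\mathcal A$ we have $H\le2\kappa|h_*|$, and therefore
$$\frac1{h_*}-\frac1{h^{(r)}}=\frac g{h_*^2}+\frac{O(\kappa^2\varrho_r^2)}{|h_*|}.$$
Let $u$ be $\alpha^2\varphi^2$ times the degree-$d$ Taylor polynomial of $g$. Its degree is at most $2d^2+d<K$. With this $u$, (11) applies in the next round with $\epsilon_0=O(\kappa2^{-d}\varrho_r+\kappa^2\varrho_r^2)$. Thus
$$\varrho_{r+1}\le O(N^4\kappa^22^{-d})\,\varrho_r\le e^{-N^c}\varrho_r.$$
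Together with (12), this proves (a). ∎

## Appendix B: Proof of Proposition 2

By (10), $|\Pi_{ii'}|\le K^{-10}$ and $\dim\mathcal G\le K^{-10}N$. By (9) and (as2), the rows of $P$ have norm $\prec\delta$. Note that $PX=0$.

Choose an orthonormal basis $(\phi_a)$ of $\mathcal G$ adapted to the blocks. Apply Lemma 2 with $x'=x$ to the products $\phi_a\circ\phi_{a'}$ within each block. Apply it with $x'=\operatorname{sgn}(x)/\sqrt\theta$ to each $\phi_a$, noting that $\|\phi_a\|_1\le K^8\le\sqrt s$. This gives
$$\|X^TX-\Pi\|\prec K^{-4},\qquad \big\|X^T\operatorname{sgn}x-\sqrt{2\theta/\pi}\,\Pi\mathbf 1\big\|\prec K^{-5}\sqrt s.\tag{13}$$

**A uniform bound on correlations.**

**Lemma 4.** *Let $R$ be an $N\times N$ matrix with entries $\prec N^{-1/2}$, such that $(R,b)$ is independent of $\xi$. Then, simultaneously for all $u\in\mathbb R^N$,*
$$\|\Pi(\hat x\circ Ru)\|\prec\delta\|Ru\|+\|u\|_1/\sqrt s.$$

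*Proof.* Let $\Sigma=V^T\operatorname{diag}(b)V/\theta$. By Bernstein's inequality, the entries of $\Sigma-\mathrm{Id}$ are $\prec s^{-1/2}$. Summing along rows gives $\|\Pi\circ\Sigma\|\prec K^{-10}+K^6s^{-1/2}\le\delta^2$.

Condition on $(R,b)$. For fixed $f$, the variable $\Psi(f)=\|\Pi(\hat x\circ f)\|$ has second moment $f^T(\Pi\circ\Sigma)f\prec\delta^2\|f\|^2$. As a function of $\xi$, it is Lipschitz with constant $\|f\|_\infty/\sqrt\theta$.

Let $\mathcal F=\{Ru:\|u\|_1\le t,\ \|Ru\|\le1\}$. Approximate each element by an average of $m$ vectors sampled from $0$ and the columns of $\pm tR$. By Hoeffding's inequality, $\mathcal F$ has an $\ell_\infty$-net, which we may take inside $\mathcal F$, of size at most $(2N+1)^m$ and radius $\prec t/\sqrt{mN}$.

Chain from $0$ through these nets for $m=1,2,4,\dots$, stopping once $m\ge N$. At level $m$ there are $N^{O(m)}$ links. Each has Euclidean norm at most $2$ and maximum norm $\prec t/\sqrt{mN}$. Gaussian concentration and a union bound give $\Psi\prec\delta+t/\sqrt s$ on all links. The final remainder contributes $\prec(t/N)\|x\|\prec t/\sqrt s$. There are $O(\log N)$ levels, so $\sup_{\mathcal F}\Psi\prec\delta+t/\sqrt s$.

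Finally, normalize $\|Ru\|=1$ and use dyadic $t\in[1,2N]$. If $\|u\|_1\ge N$, the claim follows from $\Psi\le\|x\|$. ∎

Taking $R=V^T$ and coordinate vectors $u$ shows that the rows of $X$ have norm $\prec\delta$.

**Construction of a dual certificate.** Fix an integer $l_0$, depending only on $\tau$, with $\delta^{l_0}\le N^{-4}$. Generate the zero set $Z=\{j:b_j=0\}$ as the union of independent Bernoulli($q$) sets $\Gamma_0,\dots,\Gamma_{l_0}$, where $(1-q)^{l_0+1}=\theta$. Then $q\ge\varepsilon/(l_0+1)$. Put
$$D_l=q^{-1}\operatorname{diag}(\mathbf 1_{\Gamma_l}),\qquad E_l=P(\mathrm{Id}-D_l),\qquad T=\sum_{l=1}^{l_0}D_lE_{l-1}\cdots E_1P.$$
Bernstein's inequality gives, for any $u$ independent of $\Gamma_l$,
$$\|E_lP\|\prec\delta,\qquad \|E_lu\|_\infty\prec\delta\|u\|_\infty.\tag{14}$$
It follows that $\|T\|\prec1$ and that the rows of $T$ have norm $\prec\delta$. Also $T=TP$, and the rows of $T$ outside $Z$ vanish. Since $PD_l=P-E_l$, the sum for $PT$ telescopes, and
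$$\|P(\mathrm{Id}-T)\|=\|E_{l_0}\cdots E_1P\|\le N^{-3}.\tag{15}$$

Let $v=(\mathrm{Id}-T)\operatorname{sgn}x$. It equals $\operatorname{sgn}x$ outside $Z$. The signs of $\xi$ are independent of the sets $\Gamma_l$, so Hoeffding's inequality gives $\|v_Z\|_\infty\le1/2$. It also gives $|v_i^T\operatorname{sgn}x|\prec\sqrt\theta$ for each eigenvector $v_i$, and hence $\|T\operatorname{sgn}x\|\prec\|P\operatorname{sgn}x\|\prec\delta\sqrt s$.

For $z=Xg+w$ with $g$ balanced, (13) and (15) now yield
$$\|x+z\|_1-\|x\|_1\ge v^Tz+\tfrac12\|z_Z\|_1,\qquad |v^Tz|\prec\delta\sqrt s\|g\|+N^{-2}\|w\|.\tag{16}$$
It remains to bound $g$ and $w$ in terms of $\|z_Z\|_1$.

**Energy on the zero set.** We show that, for all balanced $g$,
$$\|PD_0X\|\prec\sqrt\delta,\qquad g^TX^TD_0Xg\ge(\gamma^2-o(1))\|g\|^2.\tag{17}$$

Let $\psi_{jl}$ be the image under $\Pi$ of the entrywise product of rows $j$ and $l$ of $V$. Row $j$ of $X$ is $\sum_lx_l\psi_{jl}^T$. Write $X=X_1+X_2$, where $X_1=\operatorname{diag}(x)W\Pi$ collects the terms with $l=j$. The matrix $W$ is doubly stochastic, and its rows have norm $\prec N^{-1/2}$. Matrix Bernstein therefore gives
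$$\|W^T(\operatorname{diag}(x)^2-\mathrm{Id})W\|\prec s^{-1/2},\qquad \|PX_1\|\prec\delta.\tag{18}$$
The rows of $X_1$ have norm $\prec s^{-1/2}$. So the matrix $B=[X_2,\ P]$ has norm $\prec1$, and its rows $B_j^T$ have norm $\prec\delta$.

We next decouple $B$ from the centered bounded variables $\zeta_j=(D_0)_{jj}-1$. Let $\chi_j$ be independent Bernoulli($\rho$) variables, with $\rho=\sqrt\delta$. Define $B^\chi$ like $B$, but from $x_l^\chi=(1-\chi_l)x_l/(1-\rho)$. Up to a factor $1+o(1)$, the vector $x^\chi$ is Bernoulli–Gaussian with density $(1-\rho)\theta$. Hence $B^\chi$ obeys the same bounds as $B$. Expanding the products gives
$$\mathbb E_\chi\Big[\frac1\rho\sum_j\chi_j\zeta_jB_j^\chi(B_j^\chi)^T\Big]=B^T(D_0-\mathrm{Id})B+\frac\rho{1-\rho}\sum_{j\ne l}\zeta_jx_l^2\psi_{jl}\psi_{jl}^T,$$
where the last matrix is padded with zeros.

Given $\chi$ and $x^\chi$, the $\zeta_j$ with $\chi_j=1$ are independent and centered. By matrix Bernstein, the matrix in brackets has norm $\prec\delta/\rho$. Its moments are polynomially bounded, so this bound passes to the conditional expectation.

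The matrix $\sum_j\psi_{jl}\psi_{jl}^T$ equals $\Pi\operatorname{diag}(V_{l1}^2,\dots,V_{lN}^2)\Pi$. Thus the last sum has norm $O(\max_i\sum_lx_l^2V_{li}^2)\prec1$. We conclude that
$$\|B^T(D_0-\mathrm{Id})B\|\prec\sqrt\delta.\tag{19}$$

Since $x$ vanishes on $\Gamma_0$, we have $D_0X=D_0X_2$. Also $PX_2=-PX_1$. The first part of (17) follows from (18) and (19). For balanced $g$, (as3) gives $\|Wg\|\le(1-\gamma+2\delta)\|g\|$. By (13) and (18), $\|X_2g\|\ge(\gamma-o(1))\|g\|$. The second part then follows from (19).

**From energy to the $\ell_1$ norm.** Put $M=(\mathrm{Id}-T)D_0(\mathrm{Id}-P)$. Its rows outside $Z$ vanish, $\|M\|\prec1$, and $\|PM\|\prec N^{-3}$. Since $MX=D_0X-TPD_0X$, (17) gives
$$g^TX^TMXg\ge\tfrac12\gamma^2\|g\|^2.$$

For $i\notin G$ we have $Mv_i=0$. For $i\in G$ we have $Mv_i=D_0v_i+TE_0v_i$. Repeated use of (14) shows that the entries of $R=V^TM^T$ are $\prec N^{-1/2}$. Moreover, $\|Rz_Z\|=\|M^Tz\|\prec\|g\|+N^{-3}\|w\|$. Lemma 4 then gives
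$$\tfrac12\gamma^2\|g\|^2\le z_Z^TMXg-w^TMXg\prec\|g\|\Big(\delta\|g\|+\frac{\|z_Z\|_1}{\sqrt s}+N^{-3}\|w\|\Big).$$

By (14), $w^TD_0w\ge\|w\|^2/2$, so $\|w\|=O(\|w_Z\|)=O(\|z_Z\|_1+\|g\|)$. Combining the two inequalities yields
$$\|g\|\prec\|z_Z\|_1/\sqrt s,\qquad \|w\|\prec\|z_Z\|_1.$$
In (16) we therefore have $|v^Tz|\prec\delta\|z_Z\|_1$, and
$$\|x+z\|_1-\|x\|_1\ge\tfrac14\|z_Z\|_1\ge N^{-1/2}(\|g\|+\|w\|).$$
None of the events used depends on $g$ or $w$. ∎

## Appendix C: Proof of Theorem 2

**Filters that hide signs.** Let $m$ be an integer of order $\log N$, with a large enough constant. Following Newman [10], set
$$p(u)=\prod_{j=0}^{\log_2N}(u+2^{-j})^m,\qquad p_\pm(u)=p(u)\pm p(-u).$$
For $1/N\le u\le1$, all the ratios $|2^{-j}-u|/(2^{-j}+u)$ are at most one, and one of them is at most $1/3$. Hence $|p(-u)|\le3^{-m}p(u)$. On $1/N\le|u|\le1$ it follows that $p_-/p_+=\operatorname{sgn}u+O(3^{-m})$. On the same set, $p_+$ is positive and varies by a factor at most $2p(1)/p(0)=\exp(O(\log^3N))$.

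Write $\lambda=\cos\vartheta$, and let $Q$ be a power of two. Since $p_+$ is even, $\bar h(\lambda)=p_+(\sin Q\vartheta)$ is a polynomial in $\lambda$. At every eigenvalue, $|\sin Q\vartheta|\ge1/N$.

Extend the band signs to an even, $2\pi$-periodic step function $\sigma(\vartheta)$. For each $l$ modulo $2Q$, on the arc $|\vartheta-\pi l/Q|<\pi/Q$ we can write
$$\sigma(\vartheta)=a_l+a_l'\operatorname{sgn}\sin Q\vartheta,\qquad |a_l|+|a_l'|=1.$$

Let $\chi_l$ be the convolution of the indicator of $|\vartheta-\pi l/Q|\le\pi/(2Q)$ with the probability kernel proportional to
$$\Big(\frac{\sin2Q\vartheta}{4Q\sin(\vartheta/2)}\Big)^{2m}.$$
This kernel has degree $O(mQ)$, and its mass outside $|\vartheta|\le\pi/(2Q)$ is $O(mQ4^{-m})$. So the $\chi_l$ are non-negative, sum to one, and are $O(mQ4^{-m})$ outside their arcs.

Define $h_\sigma(\cos\vartheta)$ as the even part of
$$\sum_l\chi_l(\vartheta)\big[a_l\,p_+(\sin Q\vartheta)+a_l'\,p_-(\sin Q\vartheta)\big].$$
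Its degree is $O(Q\log^2N)$. At the eigenvalues,
$$|h_\sigma/\bar h-\sigma|=O(3^{-m}+mQ^24^{-m})\le N^{-4}.$$
Choosing $Q$ of order $L/\log^2N$, with a small enough constant, proves (a).

**From recovery to testing.** Given $y_0$, draw $t$ uniformly from $[0,1]$ and run the algorithm on $e^t\sqrt N\,\bar h(\mathbf S)y_0$. Under $\mathbb P$, $\|x\|/\sqrt N\to1$ in probability. So, jointly with $(V,\sigma,x)$, this input is $o(1)$-close in total variation to
$$e^t\bar h(\mathbf S)R_\sigma x=e^th_\sigma(\mathbf S)(x+n),\qquad \|n\|\le2N^{-4}\|x\|.$$
With probability $1-o(1)$, the algorithm therefore returns $\tilde x$ within $o(1)$ of $\pm x/\|x\|$.

The signs $\tilde\sigma_l=\operatorname{sgn}(\tilde x^TP_ly_0)$ minimize $\|R_{\tilde\sigma}y_0-\tilde x\|$. Hence $R_{\tilde\sigma}y_0$ is also within $o(1)$ of $\pm x/\|x\|$, and
$$\|R_{\tilde\sigma}y_0\|_1=\big(\sqrt{2\theta/\pi}+o(1)\big)\sqrt N.$$
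Under $\mathbb Q$, concentration on the sphere and a union bound over the $2^Q=e^{o(N)}$ sign patterns show that every $R_\sigma y_0$ has $\ell_1$ norm $(\sqrt{2/\pi}+o(1))\sqrt N$. Since $\theta\le1-\varepsilon$, thresholding this norm proves (b).

**Low-degree bound.** Let $\mathcal H_d\subset L^2(\mathbb Q)$ be the space of spherical harmonics of degree $d$. It carries an irreducible representation $\pi_d$ of the orthogonal group, with character $\mathrm{ch}_d$. Let $f_d\in\mathcal H_d$ represent the functional $Y\mapsto\mathbb E\,Y(x/\|x\|)$. It vanishes for odd $d$. Then
$$\mathrm{Adv}_D(V)^2=\sum_{d=1}^D\|\mathbb E_\sigma\pi_d(R_\sigma)f_d\|^2.$$
The product of two independent uniform sign patterns is uniform. Averaging over $V$ with Schur's lemma therefore gives
$$\mathbb E_V\mathrm{Adv}_D(V)^2=\sum_{d=1}^D\frac{\|f_d\|^2}{\dim\mathcal H_d}\,\mathbb E_\sigma\,\mathrm{ch}_d(R_\sigma).\tag{20}$$

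The characters have generating function
$$\sum_d\mathrm{ch}_d(R_\sigma)z^d=\frac{1-z^2}{\det(\mathrm{Id}-zR_\sigma)}=(1-z^2)^{1-N/2}\exp\Big(\frac NQ\sum_l\sigma_l\operatorname{artanh}z\Big).$$
Its expectation is $O(1)$ on the circle $|z|=\sqrt Q/N$. By Cauchy's estimate,
$$|\mathbb E_\sigma\,\mathrm{ch}_{2j}(R_\sigma)|=O\big((N^2/Q)^j\big).\tag{21}$$

Now let $d=2j$, and write $Y(u)=\langle\mathsf T,u^{\otimes d}\rangle$ with $\mathsf T$ symmetric and traceless. Then
$$\mathbb E_{\mathbb Q}Y^2=\frac{d!\,\|\mathsf T\|_F^2}{N(N+2)\cdots(N+2d-2)}.$$
Wick's formula and tracelessness give $\mathbb E\,Y(x/\|x\|)=\langle\mathsf T,\mathsf M\rangle$, where
$$\mathsf M=(2j-1)!!\;\mathbb E_b\frac{(\operatorname{diag}(b)-\theta\,\mathrm{Id})^{\otimes j}}{\mathbb E_\xi\|b\circ\xi\|^{2j}}.$$
Since $\dim\mathcal H_d\ge\binom Nd$, we obtain $\|f_d\|^2/\dim\mathcal H_d\le2^d\|\mathsf M\|_F^2$.

The denominator in $\mathsf M$ is at least $(s/2)^j$. Let $b'$ be an independent copy of $b$. Removing the conditioning on the support sizes costs at most a factor of four, so
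$$\|\mathsf M\|_F^2\le4\Big(\frac{4j}s\Big)^{2j}\,\mathbb E\Big|\sum_l(b_l-\theta)(b_l'-\theta)\Big|^j\le\Big(\frac{C_1j^3\theta\sqrt N}{s^2}\Big)^j$$
for an absolute constant $C_1$. The last step is Bernstein's moment bound, together with $\theta\sqrt N\ge1$.

By (21), the term $d=2j$ in (20) is at most
$$\Big(\frac{C_2\,j^3\sqrt N}{\theta Q}\Big)^j$$
in absolute value, with $C_2$ absolute. We have $\theta Q/\sqrt N\ge N^\varepsilon/(C_0\log^2N)$ and $j^3\le N^{3\varepsilon/4}$. The sum therefore tends to zero, which proves (c). ∎
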